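\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\Val}{\operatorname{Val}}

\title{Universal Jump Stability in Topological Distance Games Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a topological distance game, agents occupy nodes of a graph and value one another with weights that decay with distance.
Two kinds of utility profiles are known to admit a jump stable assignment on every finite graph: symmetric profiles, and non-negative profiles with an acyclic friendship graph.
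We show that the full class of profiles with this guarantee cannot be recognized by any algorithm.
This holds for every distance factor function, even if utilities take only four non-negative values and each agent has at most four friends.
Two neighboring questions do have simple answers.
A friendship graph guarantees existence on every graph, for all non-negative utilities inducing it, exactly when it has no directed cycle of length at least three.
For the reciprocal distance factor function, the jump dynamics of a profile converges on every graph exactly when the utilities can be rescaled to be symmetric within each strongly connected group of agents.
\end{abstract}

\section{Introduction}

Suppose that you are organizing a retreat and know exactly how much the participants like one another, but the venue has not been booked yet.
The rooms may lie along a corridor, around a courtyard, or in several wings, and some of them will stay vacant.
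Can you promise in advance that there will be a room plan in which nobody wants to move to a vacant room?

The \emph{topological distance games (TDGs)} of Bullinger and Suksompong~\cite{BS} make this question precise.
Agents are placed on distinct nodes of a topology graph, and each agent adds up her utilities for the others, discounted according to their distance from her.
An assignment is \emph{jump stable} if nobody gains by moving to an empty node.
Bullinger and Suksompong showed that the promise can be kept on every topology if utilities are symmetric, and also if they are non-negative and the friendship graph is acyclic.
In both cases, every sequence of beneficial jumps terminates.
They asked for a more complete characterization of the topologies and friendship graphs that guarantee existence or convergence.

We take up the side of this question that concerns the agents.
A clean answer seems plausible.
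Both known guarantees can be explained by potential functions, and in weighted congestion games and cost sharing games, guarantees of this kind are known to hold only where a potential function exists~\cite{HK,GMW}.
We find that such an answer is available for convergence, and for guarantees that depend on the friendship graph alone.
For the promise above, however, no characterization that an algorithm could check is possible.

\subsection{Our Results}

Call a utility profile \emph{universally stable} if it admits a jump stable assignment on every topology.

In Section~\ref{sec:warm}, we warm up with friendship graphs.
For any distance factor function, all non-negative profiles with a given friendship graph are universally stable if and only if this graph has no directed cycle of length at least~$3$ (Theorem~\ref{thm:friend}).

Section~\ref{sec:main} contains our main result: for any distance factor function, it is undecidable whether a given profile is universally stable (Theorem~\ref{thm:main}).
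This remains true if every agent has at most four friends and all utilities lie in $\{0,1,K,K^2\}$, where the integer $K$ depends only on the distance factor function.
In particular, nobody needs to dislike anybody, a restriction that makes Nash stability trivial in additively separable hedonic games.
For the reciprocal distance factor function, it follows that no effective list of sufficient conditions covers all universally stable profiles, and that the smallest topology refuting universal stability has no computable size bound (Corollary~\ref{cor:re}).

In Section~\ref{sec:dyn}, we turn to dynamics.
For the reciprocal distance factor function and utilities of arbitrary sign, convergence on every topology holds precisely under a common generalization of symmetry and acyclicity, which can be tested in polynomial time (Theorem~\ref{thm:dyn}).

\subsection{Related Work}

The closest work is~\cite{BS}.
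Besides the two guarantees above, it gives instances without jump stable assignments and proves that deciding existence on a given topology is NP-complete.
Deligkas et al.~\cite{DEKS} studied the complexity of individual rationality in TDGs.
Existence and complexity of stable outcomes have also been examined for seat arrangements~\cite{BCW,ALSV}, Schelling games~\cite{EGISV}, distance preservation games~\cite{ACLNW,DEGKS}, and network allocation games~\cite{DESV}.
In the computational problems of this literature, the space of locations is given.
We instead fix the agents and quantify over all topologies.

Our question is in the spirit of Harks and Klimm~\cite{HK} and Gopalakrishnan et al.~\cite{GMW}, who determined which cost functions and sharing rules guarantee pure equilibria regardless of the rest of the game.
Our positive results use a weighted potential~\cite{MS} to combine the two arguments of~\cite{BS}, the first of which goes back to Bogomolnaia and Jackson~\cite{BJ}.
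The cycle condition in Section~\ref{sec:dyn} is the one in Kolmogorov's criterion for reversible Markov chains~\cite{Kelly}.

Undecidable equilibrium problems are known for games of infinite duration~\cite{UW,BMV}.
Our games are finite and one-shot, and our theorem is closer to Trakhtenbrot's theorem on validity in finite structures.
We use tilings and describe a grid by universal axioms, as is standard in that area~\cite{BGG}, and we borrow the textbook reduction from satisfiability to $3$-coloring~\cite{GJS}.
The new task is to enforce such axioms through agents who only attract each other, have no preferences over nodes, and may be placed on an arbitrary graph.

\section{Preliminaries}

Write $[\ell]=\{1,\dots,\ell\}$, and let $N=[n]$ be the set of agents.
A \emph{profile} $u$ consists of functions $u_i\colon N\to\mathbb R$ with $u_i(i)=0$.
Agent $j$ is a \emph{friend} of $i$ if $u_i(j)>0$, and these pairs $(i,j)$ are the arcs of the \emph{friendship graph}.
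A \emph{topology} is a finite simple undirected graph $G=(V,E)$ with more than $n$ nodes, and $d$ denotes its shortest-path distance.
An \emph{assignment} is an injective map $\lambda\colon N\to V$.
When $\lambda$ is clear, we identify agents with their nodes.

A \emph{distance factor function} is a strictly decreasing function $f\colon\mathbb Z_{\ge1}\to\mathbb R_{>0}$, extended by $f(\infty)=0$.
The \emph{reciprocal} one is $f(\ell)=1/\ell$.
The utility of agent $i$ is
\[
u_i(\lambda)=\sum_{j\ne i}u_i(j)\,f\bigl(d(\lambda(i),\lambda(j))\bigr).
\]
A \emph{beneficial jump} moves one agent to an empty node and strictly increases her utility.
An assignment without beneficial jumps is \emph{jump stable}.
A node is \emph{available} to an agent if it is empty or occupied by her.
We will often use that any $n$ nodes include one that is available to a given agent.

\begin{definition}
Fix $f$.
A profile is \emph{universally stable} if it has a jump stable assignment on every topology.
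It is \emph{universally convergent} if no topology admits an infinite sequence of beneficial jumps.
\end{definition}

The second property implies the first.

\begin{definition}
The \emph{blocks} of a profile are the strongly connected components of the digraph with arcs $\{(i,j)\colon u_i(j)\neq0\}$.
The profile is \emph{blockwise symmetrizable} if there are $w_1,\dots,w_n>0$ such that $w_iu_i(j)=w_ju_j(i)$ whenever $i$ and $j$ lie in the same block.
\end{definition}

\section{Warm-Up: Friendship Graphs}\label{sec:warm}

We first merge the two guarantees of~\cite{BS}.

\begin{proposition}\label{prop:pot}
For any distance factor function, every blockwise symmetrizable profile is universally convergent.
\end{proposition}

\begin{proof}
Number the blocks $N_1,\dots,N_s$ so that no arc leads to a later block, and let
\[
\Phi_t(\lambda)=\sum_{i\in N_t}w_i\Bigl(\tfrac12\sum_{j\in N_t\setminus\{i\}}u_i(j)f(d(i,j))+\sum_{j\notin N_t}u_i(j)f(d(i,j))\Bigr).
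\]
A beneficial jump by $i\in N_t$ leaves $\Phi_1,\dots,\Phi_{t-1}$ unchanged and raises $\Phi_t$ by $w_i$ times her gain.
Thus $(\Phi_1,\dots,\Phi_s)$ increases lexicographically, and no assignment is visited twice.
\end{proof}

If only the friendship graph is known, nothing more can be guaranteed.

\begin{theorem}\label{thm:friend}
For any distance factor function and any loopless digraph $F$ on $N$, the following are equivalent:
\begin{enumerate}[(i)]
\item every non-negative profile with friendship graph $F$ is universally stable;
\item every such profile is universally convergent;
\item $F$ has no directed cycle of length at least $3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (iii).
Each arc within a block lies on a directed cycle, which has length $2$, so each block is a tree with all edges directed both ways.
Choosing the weights $w_i$ successively along these trees shows that the profile is blockwise symmetrizable.
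This gives (ii), which implies (i).

Now suppose that $F$ has a directed cycle of length at least $3$.
Give its arcs a utility $M$ with $M(f(1)-f(2))>nf(1)$, and give all other arcs utility $1$.
Let $G$ be an $n$-regular graph without cycles of length at most $n$, which exists by~\cite{ES}.
An agent on the directed cycle who is not adjacent to her successor gains by jumping next to that successor.
A jump stable assignment would therefore yield a cycle of length at most $n$ in $G$, so (i) fails.
\end{proof}

\section{Utility Profiles}\label{sec:main}

In the last proof, we were free to choose unfavorable utilities.
The picture changes completely when the utilities are given.

\begin{theorem}\label{thm:main}
For any distance factor function, there is a positive integer $K$ for which the following problem is undecidable: given a profile with utilities in $\{0,1,K,K^2\}$ in which every agent has at most four friends, determine whether it is universally stable.
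The same holds if only connected topologies are considered.
\end{theorem}

\begin{corollary}\label{cor:re}
For the reciprocal distance factor function, the universally stable profiles of the form in Theorem~\ref{thm:main} are not recursively enumerable.
Moreover, no computable function of $n$ bounds the size of a smallest topology without a jump stable assignment for the remaining profiles of this form.
\end{corollary}

\begin{proof}
On a given topology, existence can be decided by exhaustive search.
Hence the profiles that are not universally stable are recursively enumerable, and the failure of either assertion would make universal stability decidable.
\end{proof}

A \emph{tile system} consists of a finite non-empty set $\mathcal T$ and relations $\mathcal H,\mathcal V\subseteq\mathcal T^2$.
A \emph{tiling} is a map $\sigma\colon\mathbb Z_{\ge0}^2\to\mathcal T$ with $(\sigma(i,j),\sigma(i+1,j))\in\mathcal H$ and $(\sigma(i,j),\sigma(i,j+1))\in\mathcal V$ for all $i,j$.
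By compactness, such a map exists if and only if the whole plane can be tiled.
A \emph{periodic tiling} is a map with the same properties on a torus $\mathbb Z_p^2$.

\begin{theorem}[Gurevich and Koryakov~\cite{GK}; see also~\cite{BGG}]\label{thm:gk}
No decidable set contains all tile systems with a periodic tiling and none of the tile systems without a tiling.
\end{theorem}

For fixed $f$, we compute from each tile system a profile of the required form with the following two properties.
Together with Theorem~\ref{thm:gk}, they prove Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sound}
If the tile system has no tiling, then the profile is universally stable.
\end{proposition}

\begin{proposition}\label{prop:complete}
If the tile system has a periodic tiling, then the profile has no jump stable assignment on some connected topology.
\end{proposition}

The idea is as follows.
An agent's best position is a function of the positions of her friends, so agents can evaluate terms, with the topology interpreting the function symbols.
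Further agents, the \emph{readers}, are drawn toward three \emph{sites}, and the site that a reader settles near gives a color to the term she observes.
Finally, a \emph{ring} of agents follows the readers.
On any graph, the ring can be brought to rest if two consecutive readers are close to each other.
A topology without jump stable assignments must therefore produce a proper $3$-coloring for all values of the variables, and we arrange that this forces a tiling.

For the converse, we write a periodic tiling into a graph.
The obstacle is that the agents might huddle in one corner of this graph and ignore the rest.
To prevent this, we use \emph{scouts}, who cannot share nodes and are thereby pushed into every relevant part of the graph.

\subsection{The Profile}

\paragraph{Constants.}
On a connected graph, beneficial jumps are unaffected if we subtract $\lim_{\ell\to\infty}f(\ell)$ from $f$ and rescale.
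Disconnected graphs occur only in the last paragraph of the proof of Proposition~\ref{prop:sound}, which is valid for every $f$.
We may thus assume that $f(1)=1$ and $f(\ell)\to0$.
Choose an integer $\rho\ge8$ with $f(\rho)\le f(8)/6$, and let
\[
D=2\rho+8,\qquad \gamma=\min_{1\le \ell\le 3D}\bigl(f(\ell)-f(\ell+1)\bigr),\qquad K=\lceil 2/\gamma\rceil,\qquad M=K^2 .
\]
Then choose an even integer $L\ge8$ with $Mf(L/2)<\gamma$.
Note that
\begin{equation}\label{eq:const}
0<\gamma<f(8)<1,\qquad K\ge3,\qquad K\gamma\ge2,\qquad M\gamma\ge2K .
\end{equation}
The profile depends on $f$ only through the integers $K$ and $L$, so $f$ need not be computable.

\paragraph{Terms.}
We form terms from variables $x,y$, unary symbols $\sy I,\sy A,\sy R,\sy U,\sy E$ and $\sy T_\tau$ for $\tau\in\mathcal T$, and a binary symbol $\sy P$.
The \emph{head} of a term is its outermost symbol.
Abbreviate
\[
\langle t\rangle=\sy A(\sy I(t)),\qquad t^{\to}=\sy R(\langle t\rangle),\qquad t^{\uparrow}=\sy U(\langle t\rangle),\qquad [t,t']=\sy P(\sy I(t),\langle t'\rangle).
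\]
Informally, $\sy I$ and $\sy A$ copy a grid point, $\sy R$ and $\sy U$ move right and up, and $\sy P$ forms a pair.
The term $\sy E[t,t']$ says that $t'$ is the right neighbor of $t$, and $\sy T_\tau\langle t\rangle$ says that $t$ carries tile~$\tau$.
Treating terms with head $\sy E$ or $\sy T_\tau$ as propositional atoms, let $\Psi$ be the conjunction of the following conditions:
\begin{enumerate}[(1)]
\item exactly one of the atoms $\sy T_\tau\langle x\rangle$ holds;
\item $\sy E[x^\uparrow,(x^\to)^\uparrow]$ holds;
\item $\sy E[x,y]$ implies $\sy E[x^\uparrow,y^\uparrow]$;
\item for $(\tau,\tau')\notin\mathcal V$, the atoms $\sy T_\tau\langle x\rangle$ and $\sy T_{\tau'}\langle x^\uparrow\rangle$ do not both hold;
\item for $(\tau,\tau')\notin\mathcal H$, the atoms $\sy E[x,y]$, $\sy T_\tau\langle x\rangle$, and $\sy T_{\tau'}\langle y\rangle$ do not all hold.
\end{enumerate}
The standard reduction from satisfiability to $3$-coloring~\cite{GJS} gives a connected graph $\Gamma$ whose vertices include the atoms of $\Psi$ and a triangle $\sy C_1,\sy C_2,\sy C_3$, with two properties.
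\begin{itemize}
\item[($\Gamma$1)] In every proper $3$-coloring, declaring an atom true exactly when it has the color of $\sy C_1$ satisfies $\Psi$.
\item[($\Gamma$2)] For every truth assignment satisfying $\Psi$, some proper $3$-coloring gives color $c$ to $\sy C_c$ for each $c\in[3]$, color $1$ to the true atoms, and color $2$ to the false atoms.
\end{itemize}
Regard $\sy C_1,\sy C_2,\sy C_3$ as nullary symbols.
Identify every further vertex $\nu$ that is not an atom with the term $\sy Q_\nu[x,y]$, where $\sy Q_\nu$ is a new unary symbol.
Every vertex of $\Gamma$ is now a term, and we call the heads of these terms \emph{color symbols}.
Add three nullary symbols $\sy S_1,\sy S_2,\sy S_3$, the \emph{sites}.
Let $\Sigma$ be the set of all symbols, and let $\Theta$ consist of the sites and all subterms of vertices of $\Gamma$.

As $\Gamma$ is connected and contains a triangle, it has a closed walk $t_1,\dots,t_r,t_1$ of odd length $r$ that traverses every edge.
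Indices along this walk are taken modulo $r$.

\paragraph{Agents.}
Let $k=2|\Sigma|$.
The \emph{scouts} are created in rounds.
Round $0$ creates one scout without friends.
In each of the next $2+k(2L+3)$ rounds, and for every set of one or two scouts from earlier rounds, we create four \emph{followers} of this set.
These are new scouts with utility $1$ for each member of the set.

For every injective map from $\Sigma\times[2]$ to the scouts, we create a separate \emph{unit} of agents.
Within the unit, the two scouts associated with $g\in\Sigma$ are the \emph{landmarks} of $g$.
The unit has a \emph{term agent} for each $t\in\Theta$, also denoted by $t$, a \emph{reader} for each vertex of $\Gamma$, and \emph{ring agents} $a_j,b_j,e_j$ for $j\in[r]$.
Let $z_j$ be the reader of $t_j$, so that the sequence $z_1,\dots,z_r$ may contain repetitions.
The utilities are as follows.
\begin{center}
\begin{tabular}{llll}
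\toprule
Agent & Utility $M$ for & Utility $K$ for & Utility $1$ for\\
\midrule
$x$, $y$ & & & \\
term with head $g$ & both landmarks of $g$ & & its arguments\\
reader of $t$ & $\sy S_1,\sy S_2,\sy S_3$ & & $t$\\
$a_j$ & $z_j$ & $b_j$ & $e_{j-1}$\\
$b_j$ & $z_{j+1}$ & $a_j$ & \\
$e_j$ & $b_j$ & & $z_j$\\
\bottomrule
\end{tabular}
\end{center}
Scouts and members of units are \emph{active}.
Let $m$ be their number, put $B=100m^2$, and add $mB$ \emph{dummies}.
All unspecified utilities are $0$.
Every agent has at most four friends, as required.

\subsection{Tile Systems without a Tiling}

We begin with a fact about connected graphs.
A \emph{cluster} is a set of five nodes with pairwise distances at most $8$.

\begin{claim}\label{cl:cluster}
Let $X$ be a set of nodes in a connected graph with at least five nodes.
All but at most $5|X|$ nodes belong to a cluster disjoint from $X$.
\end{claim}

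\begin{proof}
Every ball of radius $4$ has at least five nodes, which settles the nodes at distance more than $4$ from $X$.
Assign each remaining node outside $X$ to a node of $X$ within distance~$4$.
Any five nodes assigned to the same node form a cluster.
Thus there are at most $4|X|$ exceptions outside $X$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Let $G$ first be a connected graph with at least $2B$ nodes.
We will place the active agents so that each has at most $B$ beneficial jumps.
The dummies will then be used to block these jumps.

Given the positions of an agent's friends, rank all other nodes by the utility they would give her, breaking ties by a fixed order.
Her \emph{shortlist} consists of the first $B$ nodes.
An agent on her shortlist has fewer than $B$ beneficial jumps, wherever her non-friends are placed.
Since $B>m$, we can place the scouts on their shortlists round by round.
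We then treat the units one at a time, each in four steps.

\medskip\noindent\emph{Step 1: Sites and colors.}
By Claim~\ref{cl:cluster} and $B>5m$, some node on the shortlist of $\sy S_1$ lies in a cluster $Z$ of empty nodes.
Place $\sy S_1$ there.
Place $\sy S_2,\sy S_3,\sy C_1,\sy C_2,\sy C_3$ on their shortlists outside $Z$.
Let $X$ consist of $Z$ and all nodes occupied so far, and let $Y_c$ be the ball of radius $\rho$ around $\sy S_c$.

For a node $v\notin Z$ that is not occupied by a site of this unit, consider the shortlist that a reader would have if her term agent were on $v$.
It is the same for all readers of the unit.
If it is contained in $Y_1\cup Y_2\cup Y_3$, call $v$ \emph{regular} and give it a color $c$ such that $Y_c$ contains at least $B/3$ nodes of the shortlist.
Otherwise, give $v$ color $1$.

If $v$ is not regular, then the shortlist contains all four empty nodes of $Z$, and these lie in $Y_1$.
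Indeed, they give utility at least $Mf(8)$, whereas a node outside $Y_1\cup Y_2\cup Y_3$ gives at most
\[
3Mf(\rho)+1\le Mf(8)/2+1<Mf(8).
\]

\medskip\noindent\emph{Step 2: Term agents.}
Using a new constant $o$, define terms called \emph{points} by
\[
o_{0,0}=o,\qquad o_{i+1,0}=(o_{i,0})^\to,\qquad o_{i,j+1}=(o_{i,j})^\uparrow\qquad(i,j\ge0).
\]
Let $\theta_{i,j}$ be the substitution that replaces $x$ by $o_{i,j}$, and replaces $y$ by $o_{i+1,j}$ if $j\ge1$ and by $o_{i+2,0}$ if $j=0$.

Each $\theta_{i,j}$ is injective on $\Theta$.
Otherwise, by descending into arguments, we would find two distinct terms with equal images, one of which is a variable.
Their common image is a point and has head $o$, $\sy R$, or $\sy U$.
Both terms are therefore among $x,y,x^\to,x^\uparrow,y^\uparrow,(x^\to)^\uparrow$.
For $j=0$, these six terms are mapped to
$o_{i,0},o_{i+2,0},o_{i+1,0},o_{i,1},o_{i+2,1},o_{i+1,1}$.
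For $j\ge1$, the terms $x,y,x^\uparrow,y^\uparrow$ are mapped to four distinct points, and the other two to distinct terms that are not points.
In both cases the images are distinct.

Let $\Omega$ be the union of the sets $\theta_{i,j}(\Theta)$.
Two distinct terms \emph{conflict} if they lie together in one of these sets.
If $t\in\Theta$ contains a variable, then $t$ and $\theta_{i,j}(t)$ determine $(i,j)$.
Hence every term of $\Omega$ other than the six terms $\sy S_c,\sy C_c$ lies in at most $|\Theta|\le m$ of the sets, and has at most $m^2$ conflicts.

We define a map $\iota\colon\Omega\to V$.
The six terms $\sy S_c,\sy C_c$ are mapped to their positions from Step~1, and $o$ is mapped to any node outside $X$.
Every other $\hat t\in\Omega$ is the image of a non-variable term under some substitution; for points, use $x^\to$ or $x^\uparrow$.
In particular, its arguments lie in $\Omega$.
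Process these terms by increasing length.
For $\hat t$ with head $g$, consider the shortlist of a term agent with head $g$ whose arguments occupy the $\iota$-images of the arguments of $\hat t$.
Choose $\iota(\hat t)$ on this shortlist, avoiding $X$ and the images of all previously processed terms that conflict with $\hat t$.
This is possible since $B>m^2+m+4$.

For each $(i,j)$, placing every $t\in\Theta$ on $\iota(\theta_{i,j}(t))$ now causes no collision, and it puts every non-variable term agent on her shortlist.
The colors of these nodes define a coloring of $\Gamma$.
We claim that for some $(i,j)$, this coloring is not proper.

Suppose otherwise.
Call a term $\hat t\in\Omega$ with head $\sy E$ or $\sy T_\tau$ true if $\iota(\hat t)$ has the same color as $\iota(\sy C_1)$.
By ($\Gamma$1), $\Psi$ holds under every substitution $\theta_{i,j}$.
By (1), there is a unique tile $\sigma(i,j)$ such that $\sy T_{\sigma(i,j)}\langle o_{i,j}\rangle$ is true.
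Condition (2) for $\theta_{i,0}$ makes $\sy E[o_{i,1},o_{i+1,1}]$ true, and (3) then makes $\sy E[o_{i,j},o_{i+1,j}]$ true for all $j\ge1$.
By (4) and (5), the map $(i,j)\mapsto\sigma(i,j+1)$ is a tiling, a contradiction.

Place the term agents according to a substitution whose coloring is not proper.
The closed walk traverses a monochromatic edge.
After a cyclic shift of indices, we may assume that $t_1$ and $t_2$ are on nodes of the same color $c$.

\medskip\noindent\emph{Step 3: Readers.}
For $j=1,2$ in turn, place $z_j$ on a node of her shortlist in $Y_c$, and reserve an empty node $v_j$ within distance $8$ of her, using four distinct nodes in total.
If the node of $t_j$ is not regular, we use two nodes of $Z$.
If it is regular, we apply Claim~\ref{cl:cluster} to the set consisting of $Z$ and all occupied or reserved nodes.
This succeeds because $B/3>5(m+6)$.
Place the other readers on their shortlists, avoiding $v_1$ and $v_2$.

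Now $d(z_1,z_2)\le2\rho$, so both empty nodes $v_1,v_2$ are within distance $D$ of both $z_1$ and~$z_2$.

\medskip\noindent\emph{Step 4: The ring.}
Let $V'$ be the set of currently empty nodes.
Among pairs of distinct nodes of $V'$, let $(v^*,w^*)$ maximize
\[
\Phi(v,w)=Mf(d(v,z_1))+Mf(d(w,z_2))+Kf(d(v,w)),
\]
and let $\Phi^*$ be the maximum.
If $d(v^*,z_1)>D$, then replacing $v^*$ by a node of $\{v_1,v_2\}\setminus\{w^*\}$ would gain at least $M\gamma-K>0$.
So $d(v^*,z_1)\le D$.
Likewise $d(w^*,z_2)\le D$, and hence $d(v^*,w^*)\le3D$.
It follows that for every $v\in V'\setminus\{w^*\}$,
\begin{equation}\label{eq:gap}
\Phi(v,w^*)=\Phi^*\quad\text{or}\quad\Phi(v,w^*)\le\Phi^*-2 .
\end{equation}
Indeed, if $d(v,z_1)\ne d(v^*,z_1)$, the two values differ by at least $M\gamma-K\ge2$.
If these distances agree but $d(v,w^*)\ne d(v^*,w^*)$, the values differ by at least $K\gamma\ge2$.
In the remaining case they are equal.

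Place $b_1$ on $w^*$, and keep $v^*$ empty until only $a_1$ is left.
Place $e_1$ on her shortlist.
For $j=2,\dots,r$, place $(a_j,b_j)$ on a pair $(v,w)$ of distinct empty nodes other than $v^*$ that maximizes
\[
Mf(d(v,z_j))+Mf(d(w,z_{j+1}))+Kf(d(v,w))+f(d(v,e_{j-1})),
\]
and then place $e_j$ on her shortlist.
A jump by $a_j$ or $b_j$ changes this expression by exactly the jumping agent's gain, so only a jump to $v^*$ can be beneficial for them.

Finally, place $a_1$ on her best empty node $v$.
She has no beneficial jump.
Up to an additive constant, her utility is $\Phi(v,w^*)+f(d(v,e_r))$, and the last summand lies in $(0,1]$.
Since she could have taken $v^*$, \eqref{eq:gap} gives $\Phi(v,w^*)=\Phi^*$.
Consequently, $b_1$ has no beneficial jump either.
This completes the placement of the unit.
Later units do not affect the utilities of its members.

\medskip
Now let $G$ be an arbitrary topology.
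Dummies never gain from jumping, and an active agent gets utility $0$ by jumping to a component without active agents, which is never beneficial.
If some component has at least $2B$ nodes, place all active agents in it as above.
Cover the at most $mB$ targets of beneficial jumps with dummies, and place the remaining dummies anywhere.
If all components are smaller, fill them one after another, starting with the active agents.
As there are at least $2B$ dummies, every component with an active agent is then full.
In both cases the assignment is jump stable.
\end{proof}

\subsection{Tile Systems with a Periodic Tiling}

Let $\sigma\colon\mathbb Z_p^2\to\mathcal T$ be a periodic tiling.
We first use it to interpret the symbols, then encode the interpretation in a graph $H$, and finally enlarge $H$ to the desired topology.

\paragraph{Interpretation.}
Each symbol $g$ has a value set $\Val(g)$.
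It is $\mathbb Z_p^2$ for $\sy I,\sy A,\sy R,\sy U$, it is $\mathbb Z_p^2\times\mathbb Z_p^2$ for $\sy P$, it is $[3]$ for $\sy E,\sy T_\tau,\sy Q_\nu$, and it is $\{c\}$ for $\sy C_c$ and $\sy S_c$.
Interpret $\sy I$ and $\sy A$ as the identity, $\sy R$ and $\sy U$ as addition of $(1,0)$ and $(0,1)$, and $\sy P$ as pairing.
Let $\sy T_\tau(\xi)=1$ if $\sigma(\xi)=\tau$, let $\sy E(\xi,\eta)=1$ if $\eta=\xi+(1,0)$, and let both be $2$ otherwise.
Reading $1$ as true, $\Psi$ holds for all values $(\xi,\eta)$ of $(x,y)$.
By ($\Gamma$2), we can define $\sy Q_\nu(\xi,\eta)$ so that evaluating the vertices of $\Gamma$ at any $(\xi,\eta)$ gives a proper coloring.

\paragraph{The graph $H$.}
For each $g\in\Sigma$, create a \emph{group} consisting of two \emph{landmark nodes} and a \emph{value node} $(g,\omega)$ for each $\omega\in\Val(g)$.
Join each value node to both landmark nodes.
The group of $\sy S_c$ also contains a \emph{port} $\pi_c$ adjacent to $(\sy S_c,c)$, and two \emph{switches} $s_c^0,s_c^1$ adjacent to $\pi_c$.

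Say that $g'$ \emph{feeds} $g$ if some term in $\Theta$ with head $g$ has an argument with head $g'$.
Thus $\sy R$ and $\sy U$ feed $\sy I$; $\sy I$ feeds $\sy A,\sy P$; $\sy A$ feeds $\sy R,\sy U,\sy P,\sy T_\tau$; and $\sy P$ feeds $\sy E,\sy Q_\nu$.
No two symbols feed each other.
To \emph{link} two nodes means to join them by a new path of length $L$.
We link
\begin{itemize}
\item $(g',\omega)$ with $(g,g(\omega))$, whenever $g'$ feeds a unary symbol $g$ and $\omega\in\Val(g')$;
\item $(\sy P,(\xi,\eta))$ with $(\sy I,\xi)$ and with $(\sy A,\eta)$, for all $\xi,\eta$;
\item $(g,c)$ with $\pi_c$, for every color symbol $g$ and $c\in\Val(g)$;
\item $s_c^0$ with $s_{c'}^1$, for every ordered pair of distinct colors $c,c'$.
\end{itemize}
The graph $H$ is connected and triangle-free.
It has the following properties, where $c\neq c'$.
\begin{itemize}
\item[(H1)] Nodes of different groups are at distance at least $L$, with equality exactly if they are linked.
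\item[(H2)] The unique shortest path from $\pi_c$ to $s_{c'}^\beta$ has length $L+1$ and consists of the edge to $s_c^{1-\beta}$ and a link. Distinct ports are at distance $L+2$, and the value nodes of distinct sites are at distance $L+4$.
\item[(H3)] Every shortest path from $\pi_c$ to a node within distance $1$ of $\pi_{c'}$ has a switch as its second node.
\end{itemize}
Properties (H1) and (H2) hold because each change of group takes $L$ steps and $2L>L+4$.
In (H3), the path has length at most $L+3$.
The edge to $(\sy S_c,c)$ leads to a dead end, and a path that starts with a link needs at least $2L-1>L+3$ steps.

\paragraph{The topology $G$.}
Recall that $n$ is the total number of agents, including dummies.
Replace each node of $H$ by a \emph{class} of $n$ pairwise non-adjacent nodes, and each edge by a complete bipartite graph.
We call the result the \emph{core}, and name classes after the corresponding nodes of $H$.
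Let $\Lambda_1,\dots,\Lambda_k$ be the landmark classes.
For a large prime $q>n$, add sets $W_1,\dots,W_k$ of $nq$ new nodes each, and join every node of $W_j$ to every node of $\Lambda_j$.
All edges created so far are \emph{heavy}.
They form a triangle-free graph.

For each heavy edge, add $n$ complete $n$-ary trees of height $2L$, and join their roots to both ends of the edge.
The trees of an edge between $\Lambda_j$ and $W_j$ \emph{belong to} $W_{j+1}$, with indices modulo $k$.
The trees of core edges belong to $W_1$.
Join each leaf to $n$ nodes of the set $W_j$ to which its tree belongs, in such a way that any two nodes of $W_j$ are adjacent to at most one common leaf.
To do so, identify $W_j$ with $[n]\times\mathbb Z_q$ and give the leaves distinct lines $\{(\ell,\mu\ell+\mu')\colon \ell\in[n]\}$, where $\mu,\mu'\in\mathbb Z_q$.
There are $q^2$ lines and only $O(q)$ leaves, so this is possible for large $q$.

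The resulting graph $G$ is connected, and every node has at least $n$ neighbors.
The next two claims show that the trees steer the scouts without creating relevant shortcuts.

\begin{claim}\label{cl:scouts}
In every jump stable assignment on $G$, each landmark class contains a scout.
\end{claim}

\begin{proof}
If a set of one or two scouts has at least $n$ common neighbors, then its four followers from any later round occupy four of these neighbors.
This is because the common neighbors are exactly the nodes of maximum utility for a follower, and one of them is available.
We apply this observation in three situations.
\begin{enumerate}[(a)]
\item If two scouts occupy the ends of a heavy edge, their common neighbors are exactly the $n$ roots of that edge. The next round therefore has a scout on one of these roots.
\item Suppose that a scout is in a tree belonging to $W_j$. A non-leaf node has at most two neighbors other than its children, so some follower is on a child. A leaf has only one neighbor outside $W_j$. Hence, after at most $2L+1$ further rounds, two scouts are in $W_j$.
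\item The common neighbors of two scouts in $W_j$ are the nodes of $\Lambda_j$ and at most one leaf. The next round therefore has a scout in $\Lambda_j$. By (a), the round after that has a scout in a tree belonging to $W_{j+1}$.
\end{enumerate}
The initial scout is adjacent to her followers from round $1$.
Either one of these scouts is in a tree, or (a) applies.
So some scout is in a tree by round $2$.
Applying (b) and (c) $k$ times takes at most $k(2L+3)$ rounds and visits all landmark classes.
\end{proof}

\begin{claim}\label{cl:paths}
Let $v$ be a core node outside the landmark classes, and let $w$ be a core node or a root of a core edge.
If $d(v,w)\le2L$, then all inner nodes of every shortest $v$--$w$ path lie in the core.
\end{claim}

\begin{proof}
The path has no edge between a root and one of its children.
Otherwise it would have to run through the whole tree and on to some $W_j$, which takes at least $2L+1$ edges.
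An inner root would thus lie between the two ends of its heavy edge.
These are adjacent, so there is no inner root.

Suppose that the path has an inner node outside the core.
Its first such node is then in some $W_j$ and is preceded by a node of $\Lambda_j$.
Each tree belongs to only one of the sets $W_1,\dots,W_k$, so the path returns to the core in the same class $\Lambda_j$.
Since $v\notin\Lambda_j$, the node at which the path left the core has a predecessor in the core.
This predecessor is adjacent to the node of return, so the path can be shortened, a contradiction.
\end{proof}

In particular, for nodes in distinct non-landmark classes, distances in $G$ and $H$ agree when truncated at $2L$, and shortest paths of length at most $2L$ project to shortest paths of $H$.

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Suppose that $G$ has a jump stable assignment.
By Claim~\ref{cl:scouts}, there is a unit in which, for every $g\in\Sigma$, the two landmarks of $g$ occupy the two landmark classes of $g$.
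We determine the positions of the agents in this unit, using throughout that every class has a node available to any given agent.

\medskip\noindent\emph{Term agents.}
The common neighbors of the landmarks of $g$ are exactly the nodes in the value classes of $g$.
There, a term agent with head $g$ gets $2M$ from her landmarks, whereas elsewhere she gets at most $2M-M\gamma$.
Her arguments contribute at most $2<M\gamma$, so she is in a value class of $g$.

Let $\sy I(x)$ and $\sy I(y)$ be in the classes $(\sy I,\xi)$ and $(\sy I,\eta)$.
We claim that each non-variable term agent is in the class of her value at $(x,y)=(\xi,\eta)$.
This is clear for $\sy I(x)$, $\sy I(y)$, and the nullary symbols.
Any other such term has only non-variable arguments, for which we may assume the claim by induction.
By construction, the correct value node is the only value node of her head that is linked to the value nodes of all her arguments.
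By (H1), she strictly prefers its class to all other value classes of her head.

Consequently, the values of the vertices of $\Gamma$ form a proper coloring.

\medskip\noindent\emph{Readers.}
Consider a reader whose term agent is in the class $(g,c)$.
In the class $\pi_c$, she gets
\[
M+2Mf(L+3)+f(L).
\]
Every node is at distance at least $L/2$ from two of the sites.
So a node adjacent to no site gives her at most $Mf(2)+2Mf(L/2)+1<M-M\gamma+3<M$.
A node adjacent to a site is at distance at least $L+3$ from the other two.
Moreover, each site $\sy S_{c'}$ is at distance at least $L+1$ from the term agent, with equality only for $c'=c$, in which case all shortest paths start through $\pi_c$.
A node adjacent to a site is therefore at distance at least $L$ from the term agent, with equality only in the class $\pi_c$.
Thus the reader is in $\pi_c$.

Hence each $z_j$ is in a port class $\pi_{c_j}$, and $c_j\ne c_{j+1}$ for all $j$.

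\medskip\noindent\emph{The ring.}
Since $M\gamma>K+1$ and all degrees are at least $n$, the agents $a_j$, $b_j$, and $e_j$ are adjacent to $z_j$, $z_{j+1}$, and $b_j$, respectively.
In particular, $a_j$ is on a core node or on a root of a core edge, and $L+1\le d(z_{j+1},a_j)\le L+3$.

By Claim~\ref{cl:paths}, a shortest path from $z_{j+1}$ to $a_j$ stays in the core, except possibly for its last node.
Its last core node is equal or adjacent to $z_j$.
By (H3), its second node is in a switch class, and any node of that class can take its place.
Agent $b_j$ is as close to $a_j$ as possible among the available neighbors of $z_{j+1}$, so she is the second node of such a path.
Thus she is in the class $s_{c_{j+1}}^{\beta_j}$ for some $\beta_j\in\{0,1\}$.

In the same way, $e_j$ is the second node of a shortest path from $b_j$ to $z_j$.
By (H2), her class is the first inner node of a link leaving $s_{c_{j+1}}^{\beta_j}$.
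By Claim~\ref{cl:paths}, the common neighbors of $e_j$ and $z_{j+1}$ are therefore exactly the nodes of the class $s_{c_{j+1}}^{\beta_j}$.

Now consider $a_{j+1}$.
Every neighbor of $z_{j+1}$ is at distance at least $L$ from $b_{j+1}$, who thus contributes at most $Kf(L)<\gamma$ to her utility.
Being adjacent to $e_j$ is worth at least $\gamma$ more than not being adjacent.
So $a_{j+1}$ is in the class $s_{c_{j+1}}^{\beta_j}$.
As $b_{j+1}$ is the second node of a shortest path from $z_{j+2}$ to $a_{j+1}$, (H2) gives
\[
\beta_{j+1}=1-\beta_j .
\]
This holds for every $j$ modulo $r$, which is impossible because $r$ is odd.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Dynamics}\label{sec:dyn}

To refute universal convergence, one cycle of jumps suffices, and we may choose where the agents start.
For the reciprocal distance factor function, this freedom yields a converse to Proposition~\ref{prop:pot}.

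\begin{theorem}\label{thm:dyn}
For the reciprocal distance factor function, a profile with utilities of arbitrary sign is universally convergent if and only if it is blockwise symmetrizable.
For rational utilities, this can be tested in polynomial time.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:pot}.
The condition can be tested by computing the blocks and solving a linear program with constraints $w_i\ge1$.
For necessity, consider a profile that is not blockwise symmetrizable.
In both constructions below, all agents who are not mentioned stay on isolated nodes.

Suppose first that $u_i(j)>0>u_j(i)$ for some $i,j$.
As in~\cite[Proposition~4.1]{BS}, these two agents chase each other forever on a path with four nodes.
If they are not adjacent, $i$ jumps next to $j$, and otherwise $j$ jumps away.

Assume now that there is no such pair.
We claim that, after renaming agents, there is a cyclic sequence $1,\dots,\ell$ with $\ell\ge3$ such that the numbers $\alpha_t=|u_t(t+1)|$ and $\beta_t=|u_t(t-1)|$, with indices modulo $\ell$, satisfy
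\begin{equation}\label{eq:cycle}
\prod_{t=1}^\ell\alpha_t>\prod_{t=1}^\ell\beta_t .
\end{equation}
If some arc within a block has no reverse arc, take a directed cycle through it.
Otherwise, choose positive weights $w_i$ that satisfy the required equations along a spanning tree of each block.
The equation fails for some other pair within a block.
The cycle that this pair forms with the tree then has different products in its two directions, and one direction gives~\eqref{eq:cycle}.

By \eqref{eq:cycle}, there are numbers $\mu_t>\beta_t/\alpha_t$ with product $1$.
Choose positive reals $\delta_t$ with $\delta_t=\mu_t\delta_{t-1}$, so that $\alpha_t\delta_t>\beta_t\delta_{t-1}$ for all $t$.
After perturbing and scaling, we may assume that the $\delta_t$ are integers.

Create two nodes $(t,0)$ and $(t,1)$ for each $t\in[\ell]$.
Agent $t$ will move between them.
When agent $t+1$ is on $(t+1,s)$, the \emph{target} of agent $t$ is $(t,s)$ if $t\ne\ell$, and $(t,1-s)$ if $t=\ell$.
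For a large integer $h\ge\max_t\delta_t$, join any two of these nodes with different first coordinates by a new path.
Between a node of $t$ and a node of $t+1$, use length $h$ or $h+\delta_t$, so that the target of $t$ is the nearer of her two nodes if $u_t(t+1)>0$ and the farther one otherwise.
All other paths have length $h$.
Any route using two paths has length at least $2h$, so these lengths are the distances.

An agent $t$ who is not on her target gains at least
\[
\frac{\alpha_t\delta_t}{h(h+\delta_t)}-\frac{\beta_t\delta_{t-1}}{h(h+\delta_{t-1})}
\]
by jumping there.
This is positive for large $h$.
The agents cannot all be on their targets at once, so the jumps can be continued forever.
\end{proof}

\section{Discussion}

We have asked which preferences guarantee jump stability regardless of the topology.
If the guarantee must follow from the friendship graph of a non-negative profile, or must take the form of convergence under the reciprocal distance factor function, then symmetry and acyclicity, suitably combined, are the only explanation.
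If we merely require that a stable assignment exists, then recognizing the guarantee is undecidable for every distance factor function.
Under the reciprocal function, adding further checkable sufficient conditions to those of~\cite{BS} can therefore never complete the picture.

Several questions remain.
Our construction uses three distinct positive utilities, and we do not know whether universal stability is decidable for binary utilities.
The number of agents grows with the tile system, so the case of a fixed number of agents is also open.
Our results do not address restricted families of topologies, such as trees or planar graphs, or the problem of characterizing the topologies that work for all profiles.
Finally, it would be interesting to know whether the analogous guarantee for swap stability is undecidable as well.

\end{document}
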